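# The Condition Number of a Bottleneck: Linear vs. Deep Encoders of Piecewise Linear Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise linear curve with $k$ knots has $2k$ parameters, so an auto-encoder with $2k$ code units is expressive enough to reproduce it. We ask how well conditioned such an auto-encoder can be when the curve is sampled at $n$ points and the data are already whitened. Conditioning is measured by the product of the Lipschitz constants of the encoder and the decoder. With a linear encoder the optimum is $\Theta(n^{2k-1})$, however powerful the decoder. With an unrestricted encoder and any fixed small error tolerance it is $\Theta(\sqrt n)$, for every $k$. For knots on the sampling grid, we also construct an exact auto-encoder with $2k$ code units and condition number $n\cdot\mathrm{polylog}(n)$.

## 1 Introduction

Two architectures can express the same solution and still differ enormously in numerical quality. Shalev-Shwartz, Shamir and Shammah [1, Section 4] demonstrate this on the task of encoding a piecewise linear curve from $n$ samples. They bound the condition number of the training problem by $\Omega(n^{3.5})$ for a fully connected layer and by $\Theta(n^3)$ for a convolution, and they reduce it to a constant by whitening.

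Their last experiment on this task has no accompanying analysis. A deep auto-encoder with $2k$ code units recovers the overall shape of a $k$-knot curve but misses its corners. Since $2k$ units suffice in principle, they regard the extra expressive power as unnecessary.

The three analyzed solutions all output $n$ numbers. In this paper we determine how far conditioning can be improved once the curve has to pass through a bottleneck. The bottleneck has a condition number of its own, which whitening does not remove. Moreover, the nonlinearity that is unnecessary for expressiveness improves this condition number by a polynomial factor of unbounded degree.

Section 2 defines the problem and records a packing bound, which is $\Omega(\sqrt n)$ for $2k$ code units.

Section 3 treats linear encoders. The classical encoder, which records $2k$ moments, has condition number $O(n^{2k-1})$. We prove that no linear encoder has a better exponent. The proof combines total positivity with a discrete minimum principle.

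Section 4 shows that a nonlinear encoder attains the packing bound. It splits the curve into single knots in a Lipschitz manner and gives each knot its own plane.

Section 5 shows that, for knots on the grid, an exponent independent of $k$ is possible even with zero error.

The lower bounds hold regardless of how the auto-encoder is trained. The upper bounds are constructions, and we do not claim that gradient descent finds them.

## 2 Bottlenecks and Conditioning

### 2.1 Setup

Let $n\ge 8k$. Up to a shift of the axis, the curves of [1] are the vectors
$$f_i=\sum_{l=1}^k a_l\,[i-\theta_l+1]_+,\qquad i=1,\dots,n,$$
with $|a_l|\le1$ and $\theta_l\in[1,n]$. Put $W_{ij}=[i-j+1]_+$, and let $p=W^{-1}f$ be the vector of second differences of $f$. For $\theta=j+\lambda$ with $j$ an integer and $0\le\lambda<1$, write $e(\theta)=(1-\lambda)e_j+\lambda e_{j+1}$. Then $p=\sum_l a_le(\theta_l)$.

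Let $X$ be the set of all these vectors $p$. Let $X_{\rm int}\subset X$ be the set of $k$-sparse vectors with entries in $[-1,1]$, which correspond to integer knots. An *atom* is any real multiple of some $e(\theta)$.

The experiments in [1] draw distinct integer knots uniformly and draw each $a_l$ uniformly from $[-1,1]$. Under this distribution $\mathbb E\,pp^\top$ is a multiple of the identity, so $p$ is the whitened curve. We use the Euclidean distance on $p$. This is the error measured in the convex experiments of [1], and it is sensitive to misplaced corners. We return to the distance on $f$ in Section 4.2.

An auto-encoder on $X$ is a pair of Lipschitz maps $N:X\to\mathbb R^m$ and $M:\mathbb R^m\to\mathbb R^n$. It is *$\varepsilon$-accurate* if $\|M(N(p))-p\|\le\varepsilon$ for all $p\in X$. Its *condition number* is
$$\kappa=\mathrm{Lip}(N)\,\mathrm{Lip}(M).$$
The same definitions apply to $X_{\rm int}$. For ReLU networks, $\kappa$ is a lower bound on the product of the spectral norms of the layers. Every $\varepsilon$-accurate auto-encoder satisfies
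$$\|p-p'\|\le \mathrm{Lip}(M)\,\|N(p)-N(p')\|+2\varepsilon. \tag{1}$$
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $k$, on $m$, and on $\varepsilon$ when it is fixed.

### 2.2 Analysis

The following baseline comes from standard packing and Borsuk–Ulam arguments (Appendix A.1).

**Lemma 1.** *Let $\varepsilon<1/4$. An $\varepsilon$-accurate auto-encoder on $X$ has $m\ge2k$. An $\varepsilon$-accurate auto-encoder on $X_{\rm int}$ has $\kappa=\Omega(n^{k/m})$. The latter bound also holds if we only require mean squared error at most $2^{-k-7}$ under the distribution above.*

Lipschitz encoder–decoder pairs were studied by Cohen, DeVore, Petrova and Wojtaszczyk [2] under the name of stable manifold widths. Their construction, like the random matrices of compressed sensing [3], gives $\kappa=O(1)$ once $m$ is of order $k\log n$. Our concern is the regime of [1], where $m$ does not grow with $n$.

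## 3 Linear Encoders

In this section $N(p)=Ap$, while the decoder is arbitrary. This covers every composition of linear convolutions, whitening maps and fully connected linear layers.

### 3.1 The Moment Encoder

A linear encoder with $2k$ outputs is enough for exact reconstruction. The idea goes back to Prony, and Appendix A.2 gives the short proof.

**Lemma 2.** *The encoder $(Ap)_i=\sum_j (j/n)^ip_j$, $i=0,\dots,2k-1$, has a $0$-accurate decoder on $X$ with $\kappa\le 3k(4n)^{2k-1}$.*

### 3.2 Analysis

Moments are smooth functions of the knot positions, so they barely distinguish nearby knots. One might hope to do better with rough or multi-scale features. Our first theorem rules this out.

**Theorem 1.** *Let $m=2k$ and $\varepsilon<1/4$. Every $\varepsilon$-accurate auto-encoder on $X$ with a linear encoder satisfies*
$$\kappa\ \ge\ \frac{(n/10)^{2k-1}}{2\,(2k-1)!}.$$

The main step is an extremal property of matrices with positive maximal minors, proved in Appendix A.3.

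**Lemma 3.** *Let $d\ge2$ and $v_1,\dots,v_\nu\in\mathbb R^d$. Suppose that $\det(v_{i_1},\dots,v_{i_d})>0$ whenever $i_1<\dots<i_d$. For every $1\le b\le\nu-d-1$, one of the vectors is a linear combination of $d$ others in which some coefficient has absolute value at least*
$$\prod_{j=1}^{d-1}\frac{\sin(\pi(b+j)/\nu)}{\sin(\pi j/\nu)}.$$

To deduce the theorem, put $d=2k$ and take knots $\theta_1<\dots<\theta_d$ with gaps at least $2$. The vectors $e(\theta_l)$ have disjoint supports. If $\|c\|_\infty=1$, then $\sum_lc_le(\theta_l)$ is a difference of two points of $X$ and has norm at least $1/\sqrt2>2\varepsilon$. By (1), it is not in the kernel of $A$.

Thus $\det(Ae(\theta_1),\dots,Ae(\theta_d))$ never vanishes on the convex set of such tuples, and we may assume that it is positive. Lemma 3 therefore applies to $v_i=Ae_{2i}$, with $\nu=\lfloor n/2\rfloor\ge\max\{2d,4n/9\}$.

Take $b=\lfloor(\nu-d)/2\rfloor$. Each numerator in the lemma is at least $1/\sqrt2$, and the $j$th denominator is at most $\pi j/\nu$. We obtain a $2k$-sparse $c\in\mathbb R^n$ such that $Ac$ is a column of $A$ and
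$$\|c\|_\infty\ge (n/10)^{d-1}/(d-1)!.$$
Every column of $A$ has norm at most $\mathrm{Lip}(N)$. On the other hand, (1) and homogeneity give
$$\|Ac\|\ge\frac{\|c\|_\infty}{2\,\mathrm{Lip}(M)}\qquad\text{for every $2k$-sparse }c. \tag{2}$$
This proves Theorem 1.

The argument moves the knots continuously and uses $m=2k$. For integer knots or longer codes, a weaker bound still exceeds that of Lemma 1. It is a real analogue of the Hamming bound of coding theory, and is proved in Appendix A.4.

**Theorem 2.** *Let $m\ge2k$ and $\varepsilon<1/4$. Every $\varepsilon$-accurate auto-encoder on $X_{\rm int}$ with a linear encoder has $\kappa=\Omega(n^{k/(m-k)})$.*

The exponent $2k-1$ is familiar from super-resolution, where it was established for low-frequency Fourier measurements [4, 5]. Those results concern a specified measurement map, whereas Theorem 1 covers all linear maps with $2k$ outputs. The constant-sign argument is classical in the theory of Chebyshev systems [6]. Our proof of Lemma 3 compares the given vectors with the cyclically symmetric trigonometric configuration studied by Karp [7], using the determinantal recurrence known as the T-system [8].

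## 4 Deep Encoders

The natural nonlinear code is the list of pairs $(a_l,\theta_l)$. It has two defects. First, it is discontinuous, because entries change places when a knot appears or disappears. Second, it packs $n$ distinguishable positions into one coordinate, which costs a factor of $n$.

### 4.1 Construction

To repair the first defect, we read $p$ from left to right and cut its total mass into $k$ consecutive portions. The $l$th cut is placed where the prefix stops being close to a sum of $l$ atoms. Earlier cuts are given larger tolerances, which forces each portion to be close to a single atom.

**Lemma 4.** *For $0<\eta\le1$ there are maps $z_1,\dots,z_k$ from $X$ to atoms of $\ell_1$-norm at most $k$, each $(32/\eta)$-Lipschitz in $\ell_1$, such that $\|p-\sum_l z_l(p)\|_1\le5k^3\eta$.*

To repair the second defect, we draw a comb in the plane with about $\sqrt n$ teeth of length about $\sqrt n$. The position of an atom is recorded along the contour of the comb, and its amplitude is recorded by the distance from the comb. Atoms of negligible amplitude lie on the comb itself, where every point is joined to the origin by a path of length $O(\sqrt n)$.

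**Lemma 5.** *Let $w\ge2$ and $0<\eta\le1/2$. There is a map $\Phi$ from atoms of $\ell_1$-norm at most $1$ to $\mathbb R^w$ such that*
$$\|\Phi(z)-\Phi(z')\|\le \frac{C_w\,n^{1/w}}{\eta}\|z-z'\|_1,\qquad \|z-z'\|_1\le C_w\big(\|\Phi(z)-\Phi(z')\|+\eta\big).$$

The two lemmas are proved in Appendices A.5 and A.6. The encoder is
$$N(p)=\big(\Phi(z_1(p)/k),\dots,\Phi(z_k(p)/k)\big).$$

### 4.2 Analysis

**Theorem 3.** *Let $m=wk$ for an integer $w\ge2$, and let $0<\varepsilon<1$. There is an $\varepsilon$-accurate auto-encoder on $X$ with*
$$\kappa\le C'_w\,k^8\,\varepsilon^{-2}\,n^{k/m},$$
*where $C'_w$ depends only on $w$.*

Appendix A.7 contains the proof. By Lemma 1, the dependence on $n$ is optimal. At $m=2k$, the best condition number is therefore $\Theta(\sqrt n)$ for unrestricted encoders and $\Theta(n^{2k-1})$ for linear ones. For the value $k=3$ used in [1], the exponents are $1/2$ and $5$. Theorem 2 shows that a polynomial gap remains for integer knots and for every $w$.

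ReLU networks attain the same bound up to a constant. Extend $N$ to $\mathbb R^n$ by Kirszbraun's theorem (Appendix B). Mollify $N$ and $M$, and interpolate them on fine regular triangulations of large boxes, clipping the inputs to those boxes. This increases the error and the Lipschitz constants by arbitrarily little, and every continuous piecewise linear map is a ReLU network [9]. We do not bound the size of these networks.

The gap also survives without whitening. Since $\|W\|\le n^2$ and $\|W^{-1}\|\le4$, passing between $p$ and $f$ changes $\kappa$ by a factor of at most $4n^2$. For a fixed error $\varepsilon<1/16$ in $f$ and $m=2k$, Theorem 1 gives $\kappa=\Omega(n^{2k-3})$ for linear encoders. Theorem 3, applied with error $\varepsilon/n^2$, gives $\kappa=O(n^{6.5})$ for every $k$.

Folding a long parameter interval into a plane is an old idea in analog coding [10]. Kvalheim and Sontag [11] show that topological obstructions to auto-encoding can be avoided by discarding a set of small measure, whereas our guarantee covers every curve. Kögler et al. [12] prove benefits of nonlinearity and depth in the decoder for sparse data, when the code length is proportional to $n$. The separation here is in the encoder.

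## 5 Exact Reconstruction

The comb sacrifices atoms of small amplitude, so it is natural to ask what happens at $\varepsilon=0$. For integer knots, this asks for the least distortion of an embedding of the $k$-sparse vectors into $\mathbb R^m$.

**Theorem 4.** *For every $m\ge2k$, the least condition number of a $0$-accurate auto-encoder on $X_{\rm int}$ is $\Omega(n^{k/(m-1)})$ and at most $n^{k/(m-k)}(\log n)^{O(1)}$.*

Exactness thus has a polynomial price compared with Theorem 3. Even so, $2k$ nonlinear measurements recover every $k$-sparse vector with condition number $n\cdot\mathrm{polylog}(n)$. The best earlier exponent we know of at this code length is the $2k-1$ of Lemma 2.

The construction, in Appendix A.8, spends $k$ coordinates on the sorted magnitudes of the entries. In the other coordinates, a coarse random map spreads out the vectors with the same magnitudes, and a fine perturbation removes the remaining collisions. This two-step strategy comes from the thick embeddings of Kolmogorov–Barzdin and Gromov–Guth [13]. Those embeddings separate disjoint faces of a bounded-degree complex. Here the degrees are unbounded, and distances must be controlled at all scales.

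## 6 Summary

For a bottleneck of $2k$ units, the results are as follows.

| Encoder | Knots | Error | Best condition number |
|---|---|---|---|
| linear | real | $0\le\varepsilon<1/4$ | $\Theta(n^{2k-1})$ |
| linear | integer | $0\le\varepsilon<1/4$ | $\Omega(n)$ and $O(n^{2k-1})$ |
| unrestricted | real or integer | fixed $0<\varepsilon<1/4$ | $\Theta(\sqrt n)$ |
| unrestricted | integer | $0$ | $\Omega(n^{k/(2k-1)})$ and at most $n\cdot\mathrm{polylog}(n)$ |

The exponents in the second and fourth rows remain open, as does Theorem 3 for code lengths that are not multiples of $k$. We also do not know whether gradient-based training can reach a well-conditioned encoder.

## A Proofs

### A.1 Proof of Lemma 1

The set $X$ contains the cube $[0,1/2]^{2k}$ on the first $2k$ coordinates. If $m<2k$, the Borsuk–Ulam theorem gives two antipodal points of its inscribed sphere with the same code. They are at distance $1/2$, contradicting (1).

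By (1), the codes of the indicator vectors of $k$-sets are $1/(2\,\mathrm{Lip}(M))$-separated. They lie within $\sqrt k\,\mathrm{Lip}(N)$ of $N(0)$. Comparing volumes gives $\binom nk\le(1+4\sqrt k\,\kappa)^m$.

For the last claim, condition on $|a_l|\ge1/2$ for all $l$. The conditional mean squared error is at most $2^{-7}$. Hence at least half of the supports carry such a vector with error at most $1/8$. These vectors are $1/\sqrt2$-separated, and the same packing argument applies. ∎

### A.2 Proof of Lemma 2

Let $q$ be a difference of two points of $X$. It is a sum of $2k$ atoms, so by Lemma 6 (Appendix B) its nonzero entries change sign at most $2k-1$ times. Choose a half-integer $t$ at each sign change. For a suitable sign, the polynomial $Q(x)=\pm\prod_t(x-t/n)$ satisfies
$$\sum_jQ(j/n)\,q_j\ge(2n)^{-(2k-1)}\|q\|_1.$$
Its coefficient vector has norm at most $2^{2k-1}$, so $\|q\|\le(4n)^{2k-1}\|Aq\|$. Since $q$ is $4k$-sparse, we also have $\|Aq\|\le\sqrt{2k}\,\|q\|_1\le3k\|q\|$. Extend the inverse of $A|_X$ by Kirszbraun's theorem. ∎

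### A.3 Proof of Lemma 3

Read indices modulo $\nu$. For a $d$-set $I$, let $P(I)$ be the absolute value of the corresponding minor. If $|S|=d-2$ and $u,x,y,z\notin S$ are distinct and in cyclic order, the three-term Plücker relation and positivity give
$$P(Suy)P(Sxz)=P(Sux)P(Syz)+P(Suz)P(Sxy). \tag{3}$$
The rotation-invariant function
$$P^*(I)=\prod_{\{i,j\}\subset I}\big|\sin(\pi(j-i)/\nu)\big|$$
also satisfies (3). Indeed, after common factors are cancelled, the identity is Ptolemy's theorem.

For $0\le a\le d$ and $0\le b\le\nu-d$, define
$$I_i(a,b)=\{i+1,\dots,i+a\}\cup\{i+a+b+1,\dots,i+d+b\},$$
and let $R_i(a,b)$ be the value of $P/P^*$ on this set. When $(a,b)$ is in the interior of the rectangle, apply (3) with
$$(u,x,y,z)=(i+1,\ i+a+1,\ i+a+b+1,\ i+d+b+1)$$
and $S=I_i(a,b)\setminus\{u,y\}$. Dividing by the left side of the identity for $P^*$ gives
$$R_i(a,b)R_{i+1}(a,b)=\alpha\,R_i(a+1,b)R_{i+1}(a-1,b)+(1-\alpha)\,R_i(a,b+1)R_{i+1}(a,b-1),$$
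where $\alpha\in(0,1)$ depends on $(a,b)$ but not on $i$.

Let $r(a,b)$ be the average over $i$ of $\log R_i(a,b)$. Concavity of the logarithm yields
$$2r(a,b)\ge\alpha\big(r(a+1,b)+r(a-1,b)\big)+(1-\alpha)\big(r(a,b+1)+r(a,b-1)\big).$$
If $r$ attains its minimum at an interior point, it also attains it at the four neighbors. Hence the minimum is attained on the boundary. On the boundary, $I_i(a,b)$ runs through the $\nu$ cyclic intervals of length $d$, so $r$ is constant there. It follows that $r(1,b)\ge r(0,b)$.

Therefore, for some $i$,
$$\frac{P(I_i(1,b))}{P(I_i(0,b))}\ge\frac{P^*(I_i(1,b))}{P^*(I_i(0,b))}=\prod_{j=1}^{d-1}\frac{\sin(\pi(b+j)/\nu)}{\sin(\pi j/\nu)}.$$
The set $I_i(1,b)$ is obtained from $I_i(0,b)$ by replacing $i+b+1$ with $i+1$. By Cramer's rule, the left side is the absolute value of a coefficient of $v_{i+1}$ in the basis indexed by $I_i(0,b)$. ∎

### A.4 Proof of Theorem 2

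Normalize $\mathrm{Lip}(N)=1$, so that the columns of $A$ have norm at most $1$. By (2), the columns in any $k$-set $S$ span a $k$-dimensional space $E_S$.

Let $H\subset\mathbb R^m$ be a uniformly random subspace of dimension $m-k+1$. Almost surely $H\cap E_S$ is a line, and by rotation invariance this line is uniform in $E_S$. Write a unit vector on it as $y_S=Ac_S$, with $c_S$ supported on $S$.

The entries of $c_S$ are the inner products of $y_S$ with the dual basis in $E_S$, whose vectors have norm at least $1$. Hence there is $\gamma>0$, depending only on $k$, such that with probability at least $1/2$ all $k$ entries have magnitude at least $\gamma$. Fix $H$ for which this holds for at least half of the sets $S$.

The corresponding points $y_S$ lie on a sphere of dimension $m-k$, so two of them are within $O(n^{-k/(m-k)})$. The vector $c_S-c_{S'}$ is $2k$-sparse and has an entry of magnitude at least $\gamma$. Now apply (2). ∎

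### A.5 Proof of Lemma 4

**Prefixes.** Write $g\preceq q$ if each $g_i$ lies between $0$ and $q_i$. If $q$ is a sum of $l$ atoms and $g\preceq q$, then so is $g$, as one sees by rescaling coordinates.

Let $D_l(q)$ be the $\ell_1$-distance from $q$ to the set of sums of $l$ atoms. Clipping coordinates shows that a nearest point can be chosen $\preceq q$, and that $D_l$ is monotone under $\preceq$.

For $t\ge0$, let $p^t$ be the prefix of $p$ of mass $t$:
$$p^t_i=\mathrm{sign}(p_i)\min\Big\{|p_i|,\ \Big[t-\sum_{j<i}|p_j|\Big]_+\Big\}.$$
Changing one entry of $p$ by $\delta$ changes that entry of $p^t$ by at most $|\delta|$, and the later entries by at most $|\delta|$ in total. Therefore
$$\|p^t-q^s\|_1\le2\|p-q\|_1+|t-s|.$$

**Cuts.** Put $\eta_l=(k-l+1)k\eta$, and let $x_l$ be the solution $t$ of
$$D_l(p^t)+\eta t=\eta_l.$$
The left side is continuous, vanishes at $t=0$, and increases at rate at least $\eta$. Thus $x_l$ is unique and is a $(2/\eta)$-Lipschitz function of $p$. Since $D_k(p^t)=0$, we have $x_k=k\ge\|p\|_1$.

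We claim that if $l\ge2$ and $x_{l-1}<x_l$, then
$$D_1(p^{x_l}-p^{x_{l-1}})\le\eta_l. \tag{4}$$
Put $q=p^{x_l}$, and choose a sum of $l$ atoms $g\preceq q$ with $\|q-g\|_1\le\eta_l$. By Lemma 6, there is an index $j$ and a decomposition $g=g'+g''$ with $g',g''\preceq g$. Here $g'$ is a sum of $l-1$ atoms supported in $[1,j]$, and $g''$ is an atom supported in $[j,n]$.

Let $s=\sum_{i<j}|q_i|+|g'_j|$, so that $s\le\min\{x_l,k\}$. The vector $p^s$ agrees with $q$ before $j$, equals $g'_j$ at $j$, and vanishes afterwards. Consequently
$$\|p^s-g'\|_1\le\eta_l,\qquad\|q-p^s-g''\|_1\le\eta_l.$$
The first inequality gives $D_{l-1}(p^s)+\eta s\le\eta_l+k\eta=\eta_{l-1}$, so $s\le x_{l-1}$. Hence $q-p^{x_{l-1}}\preceq q-p^s$, and the second inequality proves (4).

Now let $y_0=0$, $y_l=\max_{j\le l}x_j$, and $q^{(l)}=p^{y_l}-p^{y_{l-1}}$. These $k$ vectors sum to $p$, and each is $(8/\eta)$-Lipschitz in $p$. By (4), monotonicity and the definition of $x_1$, each satisfies $D_1(q^{(l)})\le k^2\eta$.

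**Rounding to atoms.** Represent a vector by its $2n$ positive and negative parts. Call two parts compatible if they have the same sign and equal or adjacent indices. Define $\Pi$ by subtracting from each part the sum of all parts incompatible with it, and truncating at zero.

Two incompatible parts cannot both survive, so $\Pi(q)$ is an atom with $\Pi(q)\preceq q$. Each output part is $1$-Lipschitz and at most two are nonzero, so $\Pi$ is $4$-Lipschitz. Since $\Pi$ fixes atoms, $\|\Pi(q)-q\|_1\le5D_1(q)$. The maps $z_l(p)=\Pi(q^{(l)})$ have the required properties. ∎

### A.6 Proof of Lemma 5

In this proof, constants depend only on $w$. Put $\tilde e(\theta)=e(\theta)$ on $[1,n]$ and $\tilde e(\theta)=-e(\theta-n-1)$ on $[n+2,2n+1]$. Every atom has the form $z=r\tilde e(\theta)$ with $r=\|z\|_1$, and
$$\|z-z'\|_1=\Theta\big(|r-r'|+\min\{r,r'\}\min\{1,|\theta-\theta'|\}\big). \tag{5}$$

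Let $B=\lceil(2n+1)^{1/w}\rceil$. Choose a unit-speed, self-avoiding lattice path
$$\theta\mapsto(s(\theta),h(\theta))\in[0,B^2]\times[0,B]^{w-2},\qquad\theta\in[1,2n+1].$$
Two of its points are at distance $\Omega(\min\{1,|\theta-\theta'|\})$. For $w=2$ there is no component $h$.

Let $T$ be the comb with base $[0,8B]\times\{0\}$ and teeth $\{8i\}\times[0,8B]$ for $0\le i\le B$. For $0<\rho\le2$, the points at $\ell_\infty$-distance $\rho$ from $T$ form a polygon. Subdivide it at its corners and, along its straight sides, opposite the points of $T\cap8\mathbb Z^2$. This gives more than $B^2+1$ segments, whose endpoints move linearly with $\rho$.

Parametrize $B^2$ consecutive segments linearly, by one unit interval each. This defines $c_\rho(s)$ for $s\in[0,B^2]$, and the limit $c_0$ is a walk in $T$. The map $(\rho,s)\mapsto c_\rho(s)$ is $O(1)$-Lipschitz.

For $1\le\rho\le2$, the segments sweep out nondegenerate trapezoids with integer vertices. Only finitely many shapes occur, and only consecutive trapezoids meet, along a common side. Hence
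$$\min\{1,|s-s'|\}\le O(\|c_\rho(s)-c_{\rho'}(s')\|)\qquad\text{for }\rho,\rho'\in[1,2]. \tag{6}$$

Let $\rho(r)$ equal $0$ on $[0,\eta]$, $(r-\eta)/\eta$ on $[\eta,2\eta]$, and $1+r-2\eta$ on $[2\eta,1]$. For $r\ge\eta$, put $\Psi(r,s)=c_{\rho(r)}(s)$. For $r\le\eta$, let $\Psi(r,s)$ be the point a fraction $r/\eta$ of the way along the path in $T$ from the origin to $c_0(s)$. Define
$$\Phi(r\tilde e(\theta))=\big(\Psi(r,s(\theta)),\ \min\{1,r/\eta\}\,h(\theta)\big).$$

The comb has intrinsic diameter $O(B)$, so $\Phi$ is $O(B/\eta)$-Lipschitz in $r$. In a tree, moving two points to a fraction $\lambda$ of their distances from the root multiplies their distance by at most $\lambda$. Therefore changing $\theta$ to $\theta'$ at fixed $r$ moves $\Phi$ by at most $O(B/\eta)\,r\min\{1,|\theta-\theta'|\}$. Together with (5), this proves the first inequality.

For the second, let $\delta=\|\Phi(z)-\Phi(z')\|$. The $\ell_\infty$-distance from $\Psi(r,s)$ to $T$ is $\rho(r)$, so $|r-r'|\le\delta+\eta$. If $\min\{r,r'\}<2\eta$, then $\|z-z'\|_1\le r+r'\le\delta+5\eta$. Otherwise (6) applies and $\|h(\theta)-h(\theta')\|\le\delta$. Then $\min\{1,|\theta-\theta'|\}=O(\delta)$, and (5) completes the proof. ∎

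### A.7 Proof of Theorem 3

Let $C$ denote constants depending only on $w$. On $X$ we have $\|p-p'\|_1\le2\sqrt k\,\|p-p'\|$. Lemmas 4 and 5 therefore give
$$\mathrm{Lip}(N)\le Cn^{1/w}\eta^{-2},\qquad \|p-p'\|\le Ck^{3/2}\|N(p)-N(p')\|+Ck^3\eta.$$
Take $\eta=\varepsilon/(4Ck^3)$ and apply Lemma 7. ∎

### A.8 Proof of Theorem 4

**Lower bound.** This is the standard argument for star metrics. Normalize $\mathrm{Lip}(N)=1$ and $N(0)=0$, and put $R=\sqrt k/\kappa$. For every $k$-set $S$ we have $\|N(\mathbf 1_S)\|\ge R$. So there is $t_S\in[R/\sqrt k,1]$ with $\|N(t_S\mathbf 1_S)\|=R$. These codes are $R/(\sqrt k\,\kappa)$-separated on a sphere of radius $R$. Hence $\binom nk=O(\kappa^{m-1})$.

**Notation for the upper bound.** Put $d=m-k\ge k$ and $b=n^{1/d}$. Let $\Sigma_j$ be the set of all $j$-sparse vectors. A *face* of $\Sigma_j$ is the set of vectors with a prescribed support of size $j$ and prescribed signs.

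Let $\mu(p)=(\mu_1\ge\dots\ge\mu_k)$ list the magnitudes of the entries of $p\in\Sigma_k$. This map is $1$-Lipschitz. Call $p$ and $p'$ *twins* if $\mu(p)=\mu(p')$. Define
$$s_j=\min_{i\le j}\mu_i\,b^{-(j-i+1)},\qquad s_0=\infty.$$
Then $s_j=\min\{s_{j-1},\mu_j\}/b$ and $s_j\ge\mu_j/n$.

We will construct positively homogeneous, $O(1)$-Lipschitz maps $F_j:\Sigma_j\to\mathbb R^d$, starting from $F_0=0$. Each extends the previous one, and twins in $\Sigma_j$ satisfy
$$\|F_j(p)-F_j(p')\|\ge\min\{s_j,\|p-p'\|\}/L_j,\qquad L_j=(\log n)^{O(1)}. \tag{7}$$

**Why (7) suffices.** Let $\Lambda$ be a large constant times $\max_jL_j$. Given distinct twins in $\Sigma_k$, put $r=\|p-p'\|/(2\sqrt k)\le\mu_1$. Let $j\ge1$ be the first index with $\mu_{j+1}<r(b\Lambda)^{-j}$, where $\mu_{k+1}=0$. Then $s_j\ge rb^{-j}\Lambda^{-(j-1)}$.

Keeping only the $j$ largest entries moves each vector by at most $\sqrt k\,r(b\Lambda)^{-j}$, and leaves twins at distance at least $r$. By (7) and the choice of $\Lambda$,
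$$\|F_k(p)-F_k(p')\|\ge r(b\Lambda)^{-j}\big(\Lambda/L_j-O(1)\big)\ge r(b\Lambda)^{-k}.$$

For arbitrary $p$ and $p'$, there is a twin of $p$ within distance $\|\mu(p)-\mu(p')\|$ of $p'$. Hence $N=(\mu,F_k)$ is $O(1)$-Lipschitz and has an $O((b\Lambda)^k)$-Lipschitz inverse. Kirszbraun's theorem supplies the decoder.

**The map $F_j$.** By homogeneity, we work on the slice $\mu_1=1$. Let $\sigma$ be either $\mu_j$ or $s_j$, and put $c=1/(10k)$. Since $\sigma$ is $1$-Lipschitz, the slice of each face has a Whitney cover by balls of radius $c\sigma(\text{center})$, each meeting $O(1)$ others. We call these balls *cells*. They carry a partition of unity $(\varphi_v)$ with Lipschitz constants $O(1/\sigma)$. Define the random field
$$\xi_\sigma(p)=\sigma(p)\sum_v\varphi_v(p)\,\zeta_v,$$
where all the $\zeta_v$ are independent and uniform in the closed unit ball of $\mathbb R^d$. At each $p$, some $\varphi_v(p)$ is $\Omega(1)$. Conditionally on all variables except that $\zeta_v$, the value $\xi_\sigma(p)$ lies in a given ball of radius $\rho$ with probability $O((\rho/\sigma)^d)$.

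Let $\tau(p)\in\Sigma_{j-1}$ be obtained by reducing every nonzero magnitude by $\mu_j$. Let $u_1,\dots,u_j$ be the magnitudes of $p$ in the order of their indices. Define $h(p)\in\mathbb R^j\subset\mathbb R^d$ by
$$h_i(p)=\sum_l\mathrm{clip}(u_i-u_l),$$
where clipping is to $[-s_j,s_j]$. For a large constant $C_1$, set
$$G=F_{j-1}\circ\tau+\xi_{\mu_j},\qquad F_j=G+C_1h+\xi_{s_j}.$$

The maps $h$, $\xi_{\mu_j}$ and $\xi_{s_j}$ are set to zero on $\Sigma_{j-1}$. They are $O(1)$-Lipschitz on each face and have size $O(\mu_j)$. A point is at distance at least $\mu_j$ from all of $\Sigma_j$ outside its face, so these maps are globally $O(1)$-Lipschitz.

**Nearby twins.** Suppose that $0<\|p-p'\|\le s_j/j$. The twins then share a face, and $u'$ is a permutation of $u$. Put $\Delta=u-u'$, and take a cycle of this permutation containing an index $i$ with $|\Delta_i|=\|\Delta\|_\infty$.

All values on the cycle are within $s_j$ of each other, so their differences are not clipped. Also $\Delta$ sums to zero on the cycle, so some $l$ on it has $|\Delta_i-\Delta_l|\ge\|\Delta\|_\infty$. Every term of
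$$\langle h(p)-h(p'),\Delta\rangle=\sum_{i<l}\big(\mathrm{clip}(u_i-u_l)-\mathrm{clip}(u'_i-u'_l)\big)(\Delta_i-\Delta_l)$$
is nonnegative, so the sum is at least $\|\Delta\|_\infty^2$. Thus $\|h(p)-h(p')\|\ge\|p-p'\|/j$. For $C_1$ large enough, (7) holds for these pairs under every realization of the fields.

We now fix the fields using the Lovász local lemma. It states that finitely many events of probability at most $P$, each sharing variables with at most $D$ others, can all be avoided if $eP(D+1)\le1$. Our events are open and our variables range over compact sets, so compactness extends this to our countable families.

**Choosing the coarse field.** We choose $\xi_{\mu_j}$ so that the following holds with $L=(\log n)^{O(1)}$.

> (∗) For every magnitude vector $\mu$ with $\mu_j>0$ and every $y\in\mathbb R^d$, only $O(L)$ faces contain a point $p$ with $\|\mu(p)-\mu\|=O(s_j)$ and $\|G(p)-y\|=O(s_j)$.

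First fix $\mu$ and an open ball of radius $s_j$ centered at $y$. Suppose that $\mu(p)=\mu$ and $G(p)$ lies in this ball. Deleting a smallest entry of $p$ gives $\bar p$ with $\|F_{j-1}(\bar p)-y\|=O(\mu_j)$. By (7) for $j-1$ and packing, $\bar p$ belongs to a deterministic set of $O((1+L_{j-1}\mu_j/s_{j-1})^d)$ faces.

Each of these faces extends to at most $2n$ faces of $\Sigma_j$, and each of those contains at most $j!$ points with magnitudes $\mu$. Since $b^d=n$, the expected number of faces that hit the ball is
$$O\Big(n\,(s_j/\mu_j)^d\,(1+L_{j-1}\mu_j/s_{j-1})^d\Big)=O(L_{j-1}^d),$$
where $L_0=1$. Different faces are independent. For any fixed $C_2$, Chernoff's bound shows that the count exceeds a suitable $L=O(L_{j-1}^d+\log n)$ with probability at most $n^{-C_2}$.

Now let $\mu$ range over the centers of a Whitney cover of the magnitude vectors at scale $s_j$. For each center, $n^{O(1)}$ balls of radius $s_j$ cover all possible values of $G$, because $\mu_j/s_j\le n$. The bad event for that center is that one of these balls has count above $L$.

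Two bad events share variables only if their centers are within $3c\mu_j$ of each other. Each event therefore has $n^{O(1)}$ neighbors, and the local lemma applies once $C_2$ is large. Lipschitz continuity extends the bound from the centers to (∗).

**Choosing the fine field.** Call two cells of $\xi_{s_j}$, possibly equal, *conflicting* if they contain twins whose $G$-values are within $C_3s_j$. Since $F_j-G=O(s_j)$, a large constant $C_3$ ensures that all other twins satisfy (7). By (∗), each cell has $O(L)$ conflicts, because the twins of its points meet only $O(1)$ cells in each face.

For each conflict, the bad event is that the two cells contain twins with
$$\|p-p'\|\ge s_j/j\qquad\text{and}\qquad\|F_j(p)-F_j(p')\|<\delta s_j.$$
The slice of a face has dimension $j-1$. So the twin pairs satisfying the first inequality have a $\delta s_j$-net of size $O(\delta^{-(j-1)})$.

The two points of such a pair lie in no common cell, by the choice of $c$. Hence some $\zeta_v$ has weight $\Omega(1)$ at one point and weight zero at the other. Their images are then within $O(\delta s_j)$ with probability $O(\delta^d)$. Since $d\ge j$, the bad event has probability $O(\delta^{d-j+1})=O(\delta)$.

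Each bad event shares variables with $O(L)$ others. The local lemma applies with $\delta$ a small constant times $1/L$. This proves (7) for the remaining twins and completes the induction. ∎

## B Technical Lemmas

We use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same Lipschitz constant.

**Lemma 6.** *A sum $q$ of $l$ atoms is also a sum of at most $l$ nonzero atoms $g_i\preceq q$ such that $\max\operatorname{supp}g_i\le\min\operatorname{supp}g_{i+1}$. In particular, its nonzero entries change sign at most $l-1$ times.*

**Proof.** At each coordinate, delete the contributions whose sign disagrees with that of $q$. Shrink the others so that they sum to the entry of $q$. Every summand remains an atom. Two summands with the same two-point support now have the same sign and can be merged. Sort the nonzero summands by the midpoints of their supports. ∎

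**Lemma 7.** *Let $\Lambda,\delta>0$, and suppose that $\|p-p'\|\le\Lambda\|N(p)-N(p')\|+\delta$ for all $p,p'\in X$. Then $N$ has a $4\delta$-accurate decoder with Lipschitz constant $2\Lambda$.*

**Proof.** Choose a maximal $(\delta/\Lambda)$-separated set of codes, with one preimage for each. The map from these codes to their preimages is $2\Lambda$-Lipschitz. Let $M$ be its Kirszbraun extension. For any $p\in X$, some chosen $p'$ has $\|N(p)-N(p')\|\le\delta/\Lambda$. Then $\|M(N(p))-p'\|\le2\delta$ and $\|p'-p\|\le2\delta$. ∎
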